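# One Outcome per Experiment Suffices to Determine the Causal Relations Among N Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Eberhardt, Glymour and Scheines showed that a causal graph on N variables can be found with N − 1 experiments, each randomizing one variable and measuring all the others. We ask how much of that measurement is needed. Given the passively observed distribution, we show that for almost all parameter values N − 1 experiments still suffice when each measures a single outcome and reports a single number, the average effect. The variables may be randomized in any prescribed order. Methods that use only the presence or absence of an effect need on the order of N log N such experiments. Our bound is tight, even if many variables can be manipulated at once. The outcomes must, however, be chosen adaptively: a design fixed in advance needs N(N − 1)/2 experiments in the worst case.

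## Two Kinds of Experiment and Their Limitations

Suppose N variables are related by an unknown directed acyclic graph, with no unrecorded common causes. Passive observation, under the Markov and Faithfulness assumptions, reveals which variables are adjacent but may leave many directions open. Two kinds of experiment can settle them:

1. Randomize one variable and measure all the others.
2. Randomize one variable and estimate its average effect on one chosen outcome. We call this a *trial*.

Eberhardt, Glymour and Scheines (2006) proved that for N > 2 the worst case number of experiments of the first kind is N − 1. The order of the experiments is immaterial, and adaptive choice does not lower the bound. Later work reduced the count by randomizing many variables together (Eberhardt et al., 2005; Hauser and Bühlmann, 2014) or by exploiting the particular graph (Squires et al., 2020; Choo et al., 2022). These procedures learn the direction of an edge by comparing a randomized variable with its neighbors, so on a dense graph they measure nearly everything. Yet a population may have rich observational records while each experiment on it can afford only one endpoint.

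The closest study of the second kind of experiment is by Bello and Honorio (2018). They use it as a *path query*, which reports whether the randomized variable is an ancestor of the outcome. Without passive data, they recover the transitive reduction of a general graph with order N² queries. Passive data help, but only up to a point. If every pair of variables is adjacent, N! graphs remain, and a path query is a comparison in a sorting problem. At least log₂ N! queries are then required.

A trial, however, also reports the size of an effect. Observationally equivalent graphs can predict different sizes, as Maathuis et al. (2009) and Guo and Perković (2021) exploit in listing the possible values of an effect. Hyttinen et al. (2012) solve for linear models from the experimental effects of all ordered pairs, and Kocaoglu et al. (2017) detect hidden causes by comparing experimental with observational dependence. We use the same sort of comparison to reduce the number of trials. We assume that effects and confounding along certain short paths do not cancel exactly, which is true for almost all parameter values.

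With the passive distribution given, we obtain these worst case counts.

| Procedure, with one outcome per experiment | Experiments |
|---|---|
| Adaptive trials | N − 1 |
| Adaptive, manipulating any number of variables at once | N − 1 |
| Trials in r rounds, r fixed | Θ(N^(1+1/(2^r−1))) |
| Trials fixed in advance | N(N − 1)/2 |
| Adaptive trials, if confounding may cancel | Θ(N log N) |

We know of no earlier bound below order N log N for trials on general graphs. The passive study can also be omitted. If the first two of the N − 1 experiments measure everything, each of the others needs only one outcome.

## The Idea

Let X, Y and Z be jointly normal, with unit variances and all correlations 1/2. All six complete acyclic graphs fit this distribution. The effect of one variable on a later one is 1/2 if the cause comes first of the three. It is 1/3 if the cause comes second, since part of the association is then due to the first variable.

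Randomize X and measure Z. Then randomize Y, measuring Z again if the first trial showed an effect, and X if it did not.

| Causal order | Effect of X on Z | Second outcome | Effect of Y on it |
|---|---|---|---|
| X, Y, Z | 1/2 | Z | 1/3 |
| X, Z, Y | 1/2 | Z | 0 |
| Y, X, Z | 1/3 | Z | 1/2 |
| Y, Z, X | 0 | X | 1/2 |
| Z, Y, X | 0 | X | 1/3 |
| Z, X, Y | 0 | X | 0 |

Two trials separate all six graphs, where two path queries could separate at most four.

The rule for any complete graph is the same. Begin with the variable that will never be randomized as the outcome. *Keep the outcome until a trial shows no effect, and then replace it by the variable just randomized.*

No trial is wasted. The successive outcomes form a chain whose causal order is known. Every other variable has a measured effect on one of its descendants. We can now rebuild the causal order from the beginning. If A is the set already placed, a variable off the chain comes next exactly when adjusting the passive data for A reproduces its measured effect. When there is no such variable, the earliest remaining member of the chain comes next.

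General graphs raise two difficulties. First, cliques overlap, and there is only one trial for each variable. We assign each variable to one clique and start that clique with an outcome lying just outside it. The absence of colliders forces any influence on the overlap to pass on to that outcome. Second, a variable may be unconfounded with its outcome although its parents have not all been placed. We show that a fixed priority among the variables always selects a correct candidate.

## Discussion

Restricting measurement leaves the number N − 1 unchanged, but it reverses two familiar conclusions. With full measurement, simultaneous randomization gives an exponential saving, and adaptivity gives none in the worst case. With one outcome, simultaneous randomization gives no worst case saving, and adaptivity saves a factor of N/2.

The result does not depend on reading a permutation from the distant digits of a real number. The procedure makes at most N² comparisons between effects and adjusted associations. For linear models with randomly drawn coefficients, we show that polynomially many samples decide all the comparisons that matter, once the equivalence class is known. The polynomial is large, and we have not tried to optimize it.

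There are limits. Our assumption on cancellation does not follow from Faithfulness, and Proposition 4 shows that it cannot be dropped. Unrecorded common causes would invalidate the comparisons. The equality with full measurement concerns only the worst case: a star can be oriented by one fully measured experiment but may require N − 1 trials. Finally, when k variables can be randomized and k measured, we prove a lower bound of (N − 1)/k and leave the exact number open.

## Appendix: Proofs

### Assumptions

**Model:** The causal graph G is acyclic and there are no unrecorded common causes. Either the model is linear Gaussian with positive noise variances, or each variable has a finite set of real values including 0 and 1 and all joint values have positive probability. The passive distribution P is the product of the conditional distributions of the variables given their parents. An intervention deletes the factors of the manipulated variables.

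**Faithfulness:** P is faithful to G.

**Perfect Data:** Except in Propositions 5 and 6, P is given. Except in Proposition 6, results are exact.

Write

e(X,Y) = E[Y | do(X=1)] − E[Y | do(X=0)],

a(X,Y | A) = E{ E[Y | X=1, A] − E[Y | X=0, A] }.

The second quantity is computed from P. A set is *ancestral* if it contains the parents of its members.

**No Cancellation:** Suppose X → Z, and either Y = Z or Z → Y. Then:

- (a) e(X,Y) ≠ 0.
- (b) If U is a parent of both X and Z, and A is an ancestral set not containing U, then e(X,Y) ≠ a(X,Y | A).

Lemma 3 shows that this holds for almost all parameters. So does Faithfulness (Meek, 1995; Spirtes et al., 2000).

We use three standard facts.

**F1** (Pearl, 2000). If X is not an ancestor of Y, then e(X,Y) = 0. If an ancestral set A contains the parents of X, but neither X nor Y, then e(X,Y) = a(X,Y | A).

**F2** (Andersson et al., 1997). P determines the *essential graph*, which has the adjacencies of G and directs the edges on which all Markov equivalent graphs agree. Its undirected edges divide the variables into connected *components*. These can be ordered so that every directed edge goes from an earlier component to a later one. Each component induces a chordal graph, within which G has no X → Z ← Y with X and Y nonadjacent.

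**F3** (Blair and Peyton, 1993). The maximal cliques of a connected chordal graph can be arranged in a tree so that the cliques containing any one vertex form a subtree.

### Definitions

The **trial** (X;Y) returns e(X,Y). It is **null** if the result is zero.

A procedure is **reliable** if it returns G for every model satisfying the assumptions. Procedures are deterministic unless stated otherwise.

Fix an ordering X₁, …, X_N in which variables are to be randomized. In each component C, let ρ be the last variable in this ordering. Choose a tree as in F3 and root it at a clique containing ρ. For each clique Q of the tree define a set S and a **default outcome** y as follows.

- If Q is the root, S = {ρ} and y = ρ.
- If Q has parent Q′, then S = Q ∩ Q′ and y is any member of Q′ ∖ Q. One exists because Q′ is maximal.

The **block** of Q is Q ∖ S. Each variable of C other than ρ lies in exactly one block, that of the clique nearest the root which contains it.

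A **listing** of C puts ρ first and then the blocks, each clique's block before those of its children, with any order inside a block. Write K(X) for the neighbors of X in C that are listed before X. Call X **active** if it has a child in K(X).

For X in the block of Q, a **witness** is a variable W such that some child of X in Q either is W or is a parent of W. Thus W is a descendant of X, and e(X,W) ≠ 0 by No Cancellation (a).

### Claims

**Proposition 1:** *For every ordering X₁, …, X_N, there is a reliable procedure that makes at most one trial randomizing each of X₁, …, X_{N−1}, in that order, and no other experiments. If the essential graph has c components, it makes N − c trials.*

**Proof:** Give each block a *current outcome*, initially its default outcome. Go through the variables in the prescribed order, skipping the variable ρ of each component. On reaching X, make the trial (X;W), where W is the current outcome of its block. If the trial is null, make X the current outcome of that block.

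List each block in the order in which its members are randomized. We claim that the trial of X is non-null exactly when X is active, and that its outcome is then a witness for X. Lemma 2 below recovers G from this information.

Fix a block, with its S and y. By Lemma 1(ii), K(X) consists of S and the members of the block that precede X. Along with the claim, we prove by induction that one of the following holds when X is reached.

1. The current outcome is y, and every earlier member of the block is an ancestor of y.
2. The current outcome is an earlier member W of the block, and every other member of K(X) is an ancestor of W.

The first holds initially.

In case 1, suppose X is active. Its child in K(X) is in S or is an earlier member of the block. Either way X is an ancestor of y, by Lemma 1(i) or by the induction hypothesis. Conversely, if X is an ancestor of y, Lemma 1(i) shows that X is active and that y is a witness. The claim for X follows from F1 and No Cancellation (a).

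In case 2, an active X is an ancestor of W by the induction hypothesis. Conversely, if X is an ancestor of W, then X → W because the two are adjacent. So X is active and W is a witness, and the claim follows again.

If the trial is non-null, X is an ancestor of the current outcome, so the same case holds for the next member of the block. If it is null, X is not active, so every member of K(X) is a parent of X. Case 2 then holds with X as the new outcome. Q.E.D.

**Lemma 1:** *Let X lie in the block of Q.*

*(i) X is an ancestor of y if and only if X has a child in S. Every such child either is y or is a parent of y.*

*(ii) In any listing, K(X) consists of S and the earlier members of the block. In particular K(X) ⊆ Q, so K(X) is a clique.*

**Proof:** (i) If Q is the root, then S = {y} and X is adjacent to y, so the statement follows from acyclicity.

Otherwise let T be the subtree consisting of Q and the cliques below it. By F3, all cliques containing X are in T, and none containing y is in T. Hence X and y are nonadjacent. If X → Z with Z in S, then Z is adjacent to y, since both lie in Q′. By F2, Z → y.

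Conversely, a directed path from X to y stays in C, by F2. It therefore has an edge Z → Z′ such that Z belongs to a clique of T and Z′ does not. This edge lies in a clique outside T. By F3, Z lies in Q ∩ Q′ = S. So Z is a descendant of X, distinct from X and adjacent to it, and X → Z.

(ii) Every member of S is ρ or lies in the block of a clique above Q. So all the variables named belong to K(X).

Conversely, let Z be in K(X), and let Q″ be a clique of the tree containing both X and Z. Let Q_Z be the clique nearest the root that contains Z. Both Q and Q_Z lie on the path from Q″ to the root. Since Z is listed before X, Q_Z is not strictly below Q. Thus Q lies between Q″ and Q_Z, and Z is in Q by F3. So Z is in S or is an earlier member of the block. Q.E.D.

**Lemma 2:** *Fix a listing of each component. Suppose we know P, which variables are active, and, for each active X, a witness W(X) and the number e(X,W(X)). Then G can be determined with at most N² comparisons of an effect with an adjusted association.*

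**Proof:** We grow an ancestral set A one variable at a time, taking the components in the order of F2. This gives a causal ordering, which with the known adjacencies determines G.

Suppose A consists of all components before C and a proper subset of C. Call a member of C ∖ A a *source* if all its parents are in A. Say that an active X in C ∖ A *passes* if

e(X,W(X)) = a(X,W(X) | A).

The right side is defined because A contains no descendant of X. We apply the following rule.

> Add to A the last-listed variable that passes. If none passes, add the first-listed member of C ∖ A.

Three observations show that the rule always adds a source.

(1) *An active source passes.* This is F1.

(2) *An active X with a parent U in K(X) ∖ A does not pass.* Let X lie in the block of Q, and let Z in Q be a child of X that is W(X) or a parent of W(X). By Lemma 1(ii), U is in Q, so U is adjacent to Z. Since U → X → Z, acyclicity gives U → Z. No Cancellation (b) now applies.

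(3) *If X in C ∖ A is not a source, then either X has a parent in K(X) ∖ A, or some active source is listed after X.* Following parents backward from X within C ∖ A, we reach a source V. Take a shortest directed path from V to X in C ∖ A. It has no chord, since a chord would either shorten it or create a cycle. Its last-listed vertex cannot be interior: by Lemma 1(ii), the two neighbors of that vertex on the path would be adjacent. If that vertex is X, its predecessor on the path is in K(X) ∖ A. If it is V, its successor is in K(V), so V is active and is listed after X.

Suppose there is an active source, and let V be the last-listed one. It passes by (1). Any active variable of C ∖ A listed after V is not a source, and fails by (3) and (2). So the rule adds V.

Suppose there is no active source. Then every active member of C ∖ A fails, by (3) and (2). The rule adds the first-listed member X of C ∖ A. Since K(X) ∖ A is empty, X is a source by (3).

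There are N steps, each with at most N comparisons. Q.E.D.

**Lemma 3:** *For every G, the parameters violating No Cancellation have Lebesgue measure zero.*

**Proof:** The assumption says that finitely many rational functions of the parameters are nonzero. It suffices to find, for each, one parameter value at which it is nonzero. We switch on a few edges and make the remaining mechanisms ignore their parents.

In the linear case, an edge that is on has coefficient 1 and all other edges have coefficient 0. In the finite case, the head of an edge that is on equals, with probability 1/2, the indicator that the tail equals 1, and is otherwise uniform. All other variables are uniform.

For (a), switch on X → Z, and also Z → Y if Y ≠ Z. Then e(X,Y) > 0.

For (b), switch on U → X and U → Z, and also Z → Y if Y ≠ Z. Then e(X,Y) = 0. The set A contains none of U, X, Z, Y and is independent of them. Observing X = 1 rather than X = 0 raises the mean of U in the linear case, and the probability that U = 1 in the finite case. In both cases it raises the mean of Y, so a(X,Y | A) > 0. Q.E.D.

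**Proposition 2:** *Suppose each experiment either manipulates at most k variables or measures at most k outcomes. Let it return the joint distribution of its outcomes for every setting of the manipulated variables. Every reliable procedure needs at least (N − 1)/k experiments in the worst case. In particular, N − 1 experiments with one outcome are necessary, however many variables are manipulated.*

**Proof:** We adapt the game against nature of Eberhardt et al. (2006), placing variables at the beginning of the causal order instead of the end.

Each of the N! complete graphs parametrizes all positive distributions, or all nonsingular normal ones, smoothly and with a smooth inverse. By Lemma 3 and the genericity of Faithfulness, some P therefore satisfies the assumptions with all of these graphs. Fix such a P. Let B be a sequence of variables, and let M be the set of the others.

(∗) *If all manipulated variables are in B, or all outcomes are in B, then the experiment has the same result under every causal order beginning with B.*

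The factors of the variables in B are the same for all these orders. In the first case the other factors are all retained, and their product is P(M | B). In the second case the result depends only on the factors in B, since B is ancestral.

Nature starts with B empty. For each experiment it takes the smaller of the manipulated set and the outcome set, appends to B the members not already there, and answers as (∗) dictates. All its answers hold for every order beginning with the final B. After fewer than (N − 1)/k experiments, M has at least two members, so at least two graphs remain. Q.E.D.

**Comment:** For trials, neither random choices nor a correct guess can improve the bound, if errors are not allowed. Take a linear model with nonzero coefficients in which a center Z is the only parent of N − 1 leaves. Reversing the edge to one leaf Y gives another model with the same P that satisfies the assumptions. Only the factors of Y and Z change, and their product does not. A trial can distinguish the two models only if it randomizes Y or is (Z;Y). Each trial thus excludes at most one of N − 1 alternatives.

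A procedure has **r rounds** if it submits trials in r batches, each chosen from P and the results of earlier batches. The next proof uses Valiant's (1975) upper and lower bound arguments for finding a maximum in parallel. Lemma 2 explains why they apply: finding the causally last member of each block yields, along the way, enough information to determine the whole graph.

**Proposition 3:** *Let N ≥ 2. With one round, the worst case number of trials is exactly N(N − 1)/2. With r rounds, put α = 1 + 1/(2^r − 1). Then at least N^α/4 trials are needed in the worst case, and for fixed r, O(N^α) suffice.*

**Proof:** One trial for each undirected edge suffices, by F1 and No Cancellation (a). For the converse take P as in Proposition 2. If a single round contains neither (X;Y) nor (Y;X), then (∗) with M = {X,Y} shows that two graphs agree on all its trials.

Now suppose a reliable r-round procedure makes at most T trials. By Proposition 2, T ≥ N − 1 ≥ N/2. Nature again maintains B and M. In each round, join two members of M if a requested trial involves both. If |M| = m, Turán's theorem gives an independent set of size at least

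m²/(2T + m) ≥ m²/(4T).

Nature keeps this set as M and appends the rest to B. Every trial in the round is then covered by (∗). After r rounds,

|M| ≥ N^(2^r) / (4T)^(2^r − 1).

Reliability requires |M| ≤ 1, so 4T ≥ N^α.

For the upper bound, compare two members X and Y of a block by making both trials (X;Y) and (Y;X). The causally last of n members can be found in r rounds with O(n^α) comparisons, as follows. For r = 1, compare all pairs. For r > 1, divide the members into ⌈n/g⌉ groups of size at most g = ⌈n^(α−1)⌉, and compare all pairs within each group. This takes O(n^α) comparisons. Continue with the last member of each group. There are O(n^(2−α)) of these, and

(2 − α)(1 + 1/(2^(r−1) − 1)) = α,

so induction gives the bound.

Do this in all blocks at once. In the first round, also make the trial (X;y) for every member X of every block, where y is its default outcome. The blocks are disjoint, so the total is O(N^α).

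List the causally last member V of each block first in that block. Every other member X is active, because X → V. Moreover, X was eliminated by comparison with one of its children in the block, which is a witness with known effect. Finally, K(V) = S. By Lemma 1(i), V is active exactly when (V;y) is non-null, and y is then a witness. Lemma 2 determines G. Q.E.D.

**Proposition 4:** *If No Cancellation (b) is dropped, (N − 1)⌈log₂ N⌉ trials suffice. For finite-valued variables, log₂ N! are then necessary in the worst case. The lower bound holds even if each trial returns the joint distribution of its two variables, and uniform randomization of any one variable preserves Faithfulness.*

**Proof:** For the upper bound, go through a listing. When X is reached, the edges within the clique K(X) have already been directed. Locate X in the causal order of that clique by binary search.

For the lower bound, take every set T of two or three variables and give each of its members a sign, +1 or −1. Let a pattern of signs for T have probability

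2^(−|T|) (1 + ½ × the product of the signs),

independently for different T. Each variable is the vector of its signs. Code this vector injectively by an affine function with positive weights, taking the all-negative vector to 0 and the all-positive vector to 1.

This defines a positive P, and any complete graph can be taken as its causal graph. The sign belonging to the causally last member of T then equals the product of the other signs of T with probability 3/4. All remaining signs are fair coins.

After X is set, the signs of Y are independent. They are all fair, except that the sign for {X,Y} is a noisy copy of the corresponding sign of X when X precedes Y. So No Cancellation (a) holds, and the result of (X;Y) depends only on which variable comes first. Distinguishing N! graphs therefore requires log₂ N! trials.

It remains to check Faithfulness, both passively and after uniform randomization of X. Adjacent variables are dependent given any others, through the signs of their pair. The only nonadjacent pairs arise after randomization, and consist of X and an earlier variable Z. They are d-connected exactly when the conditioning set contains some Y later than X. In that case the signs for {X,Z,Y} make them dependent. Q.E.D.

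### Other Types of Experiments

Eberhardt et al. (2006) count passive observation as an experiment. Their total can be matched under that convention too.

**Proposition 5:** *Let N > 2, and suppose P is not given. Suppose that X₁ and X₂ are randomized with positive densities in two fully measured experiments, each faithful to its manipulated graph. Then at most one trial on each of X₃, …, X_{N−1}, in that order, determines G.*

**Proof:** The first experiment reveals the children of X₁. The second reveals whether X₂ → X₁, and which other variables are adjacent to X₁. Together they give the parents of X₁. The second experiment then gives the distribution of X₁ conditional on its parents. Substituting this factor for the randomizing density in the first experiment gives P.

Now follow Proposition 1. Whatever outcomes it requests for X₁ and X₂, the effects can be read from the two experiments already made. Q.E.D.

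Finally, we consider trials with finite samples.

**Proposition 6:** *Fix G and suppose its essential graph is known. Let the model be linear Gaussian, with zero means, fixed noise variances at least 1, and edge coefficients drawn independently from densities bounded by φ. Let L be a known bound on the resulting variances of the variables. For 0 < δ < 1/2 put*

ε = min(1, δ/(24φN²)), γ = ε³/L.

*Then G can be found in polynomial time, with probability at least 1 − δ, from n passive observations and at most N − 1 trials with n units in each arm, where*

n = O(N + L²γ⁻² log(N/δ)).

**Proof:** Follow Proposition 1, treating an estimated effect or difference as zero when its absolute value is below γ/2.

With exact data, a trial is non-null exactly when its variable is active. The rule of Lemma 2 adds the last-listed active source, or else the first-listed remaining variable. So the trials and sets A of the exact run are determined by G, and do not depend on the coefficients. The run relies on at most 2N² quantities being nonzero: the effects of active variables on their witnesses, and the differences in observation (2). We first bound these away from zero.

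Write b_{VY} for the coefficient of V → Y. If s and t do not involve a coefficient b, then

Pr(|sb + t| < ε|s|) ≤ 2φε.  (†)

Take X, U, Z, A and W = W(X) as in observation (2). With e(X,X) = 1, define

D(V) = Cov(X,V | A) − e(X,V) Var(X | A).

Then a(X,W | A) − e(X,W) = D(W)/Var(X | A).

Conditioning on the ancestral set A just fixes the noise terms of its members. For any descendant Y of X other than X, the structural equations therefore give

D(Y) = Σ_V b_{VY} D(V),  e(X,Y) = Σ_V b_{VY} e(X,V).

The sums run over the parents V of Y, and none of these D(V) or e(X,V) involves an edge into Y. Similarly, summing over the parents of X,

D(U) = Cov(X,U | A) = Σ_V b_{VX} Cov(V,U | A).

Here b_{UX} is multiplied by Var(U | A) ≥ 1.

Apply (†) to b_{UX}, then to b_{UZ}, and then to b_{ZW} if W ≠ Z. Except with probability 6φε, we get |D(W)| ≥ ε³, so the difference has absolute value at least γ. For any active X, with Z the child defining its witness, (†) applied to b_{XZ} and if necessary b_{ZW} gives |e(X,W)| ≥ ε² ≥ γ, except with probability 4φε. The total probability of an exception is at most 12φεN² ≤ δ/2.

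Now fix the coefficients. Estimate each effect by the difference of the two arm means. Since the noise of X has variance at least 1, e(X,W)² ≤ Var(W) ≤ L. The variance of W in either arm equals the passive variance of W − e(X,W)X, which is at most 4L². So the error is normal with variance at most 8L²/n.

Estimate a(X,W | A) by least squares. Given the regressors, the error is normal with variance at most L/R, where R is the residual sum of squares of X on A. Here R is Var(X | A) ≥ 1 times a chi-square variable with n − |A| degrees of freedom. For n ≥ 2N, it is at least n/4 except with probability exp(−n/32).

Imagine the samples for the exact run drawn in advance. By normal tail bounds and a union bound, the stated n makes all its estimates accurate to γ/5, except with probability δ/2. The threshold then classifies every trial correctly, and observations (1) and (2) remain true of the estimated comparisons. These are the only numerical facts the procedure uses, so it follows the exact run and returns G. Q.E.D.
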